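\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{multirow}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\diam}{\operatorname{diam}}

\title{Tight Stability Bounds for Explainable Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An explainable clustering assigns each point $x\in\BR^d$ to one of $k$ centers $s(x)$ by a threshold tree with $k$ leaves. Known guarantees compare $s(x)$ with the center nearest to $x$. We ask instead whether similar points are assigned to similar centers. Call a random tree $\Lambda$-\emph{stable} if $\BE\|s(x)-s(y)\|\le\Lambda\|x-y\|$ for all $x,y$. Such a tree is automatically a $(1+\Lambda)$-approximation for $k$-medians.

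First, we show that the optimal stability in $\ell_1$ is $\Theta(\min(d,\log k))$, and is $(2+o(1))\log k$ when the dimension is unrestricted. Both bounds are attained by the simplified algorithm of Esfandiari, Mirrokni and Narayanan~\cite{EMN}. Their faster algorithm, which gives every single point the same distribution, has stability $\Omega(\log k)$ already in $\BR^3$. Next, for every fixed $1<p<\infty$, we give a new algorithm with the optimal stability $O(\log k)$ in $\ell_p$. As special cases, these results improve the $O(d\log^2 d)$-approximation of~\cite{EMN} to $O(d)$, and the $O(\log^{5/4}k\log\log k)$-approximation of Makarychev, Papanikolaou and Shan~\cite{MPS} for the Euclidean norm to $O(\log k)$.
\end{abstract}

\section{Introduction}

When a clustering is used to make decisions about people, one wants to be able to say why each person was placed in their cluster. Dasgupta et al.~\cite{DFMR} proposed to describe the clusters by a decision tree with $k$ leaves, in which each node compares one feature with a threshold. The factor by which this restriction increases the clustering cost is called the \emph{price of explainability}. Thresholds also raise a second concern, which the cost does not measure. Two nearly identical people can fall on opposite sides of a threshold, be asked different questions from then on, and end up with very different centers.

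Our starting point is the work of Esfandiari, Mirrokni and Narayanan~\cite{EMN} on $k$-medians. They separate $k$ given centers by uniformly random cuts, and bound the expected distance from each point $x$ to its assigned center $s(x)$. They give two versions of the algorithm. The simplified version offers every cut to all current leaves, while the faster version samples a new cut at each node. They prove that $s(x)$ has the same distribution in both. They also remark that the correlations between two points may differ, but that this is irrelevant to the expected cost.

In this work we study these correlations. We say that a random threshold tree is \emph{$\Lambda$-stable} in a norm $\|\cdot\|$ if
\[
\BE\|s(x)-s(y)\|\le \Lambda\cdot\|x-y\|\qquad\text{for all }x,y\in\BR^d .
\]
Thus a small error in measuring $x$ has a small expected effect on its center, and similar individuals are treated similarly in the spirit of Dwork et al.~\cite{DHPRZ}. The nearest-center map $c(x)$ is discontinuous, so it has no such property. Stability is also stronger than the usual guarantee. Each center is assigned to itself, so taking $y=c(x)$ gives
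\begin{equation}\label{eq:price}
\BE\|x-s(x)\|\le(1+\Lambda)\cdot\|x-c(x)\| .
\end{equation}
How stable can an explainable clustering be?

We first answer this for the $\ell_1$ norm. We show that the simplified algorithm of~\cite{EMN} is $2\log k$-stable, and that no distribution over threshold trees improves the constant $2$. In high dimension, stability therefore costs asymptotically twice the price of explainability. We also show that the same algorithm is $O(d)$-stable however many centers there are, which is again optimal. Here the two versions of the algorithm differ: the faster one has worst-case stability $\Theta(\log k)$ in every dimension $d\ge3$. Nothing is lost by using the stable version, since it can be implemented in the same $O(kd\log^2k)$ time.

Next, we consider the Euclidean norm, and more generally $\ell_p$ for fixed $1<p<\infty$. Uniform cuts lose a polynomial factor in these norms~\cite{MPS}. We give a new algorithm that is $O(\log k)$-stable in every dimension, and show that this is optimal. By~\eqref{eq:price}, it also improves the approximation ratio of~\cite{MPS} for each fixed $p$. Table~\ref{table:main} lists these bounds.

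\begin{table}[htp]
\centering
\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Norm} & \textbf{Alg/LB} & \textbf{Prior Work (price)} & \textbf{Our Work (stability)}\\
\hline\hline
\multirow{2}{*}{$\ell_1$, any $d$} & Algorithm & $\log k+O(1)$ \cite{GPSY} & $2\log k$\\ \cline{2-4}
 & Lower Bound & $(1-o(1))\log k$ \cite{GPSY} & $(2-o(1))\log k$\\ \hline\hline
\multirow{2}{*}{$\ell_1$, any $k$} & Algorithm & $O(d\log^2d)$ \cite{EMN} & $O(d)$\\ \cline{2-4}
 & Lower Bound & $\Omega(d)$ \cite{EMN} & $\Omega(d)$\\ \hline\hline
\multirow{2}{*}{$\ell_p$, fixed $p$} & Algorithm & $O((\log k)^{1+1/p-1/p^2}\log\log k)$ \cite{MPS} & $O(\log k)$\\ \cline{2-4}
 & Lower Bound & $\Omega(\log k)$ for $p=2$ \cite{MS21} & $\Omega(\log k)$\\ \hline
\end{tabular}
\caption{Earlier bounds on the price of explainability for $k$-medians, and our bounds on stability. By~\eqref{eq:price}, each upper bound in the last column also bounds the price, up to an additive $1$.}
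\label{table:main}
\end{table}

Finally, as a side result, we show that the simplified algorithm is also stable when the centers move. All of our algorithms look only at the centers and not at the data. We do not treat squared distances, as no bound $\BE\|s(x)-s(y)\|^2\le\Lambda\|x-y\|^2$ is possible. To see this, divide the segment between two centers into many short pieces and sum over the pieces.

\subsection{Other Related Work}

After the work of~\cite{DFMR,LM}, random cuts were introduced to explainable clustering independently in~\cite{EMN,GJPS,MS21}. Gupta, Pittu, Svensson and Yuan~\cite{GPSY} and Makarychev and Shan~\cite{MS23} later proved that they give an $O(\log k)$-approximation in $\ell_1$. Both papers view the cuts as arriving in continuous time, as we do. Charikar and Hu~\cite{CH} study $k$-means in low dimension. The algorithms for $\ell_2$ in~\cite{MS21} and for $\ell_p$ in~\cite{MPS} draw cuts from a density that vanishes at an \emph{anchor} point, and we use the same density. The latter paper also bounds the number of tree nodes that change when a center is inserted or deleted. To our knowledge, none of these papers compares the centers assigned to two arbitrary points. The splitting rule of the faster algorithm is also that of random cut forests~\cite{GMRS,Guha}.

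Without the requirement of being a tree, a stable assignment is a random retraction onto the centers. These are the rounding schemes of the $0$-extension problem, where $O(\log k)$~\cite{CKR} and even $O(\log k/\log\log k)$~\cite{FHRT} can be achieved in any finite metric space. Our lower bound shows that trees cannot match the latter. Random retractions are also a basic tool for extending Lipschitz functions~\cite{LN,AP}. If $f$ is a $1$-Lipschitz map from the centers to a normed space, then $x\mapsto\BE f(s(x))$ is a $\Lambda$-Lipschitz extension of $f$. So our results show that in $\ell_1$, an average of fully grown random decision trees attains the classical $O(d)$ and $O(\log k)$ extension bounds of Johnson, Lindenstrauss and Schechtman~\cite{JLS}.

\subsection{Preliminaries and Notation}

Let $\M\subset\BR^d$ be a set of $k\ge2$ centers. A \textbf{cut} $e=(r,\theta)\in[d]\times\BR$ has the two sides $\{x_r<\theta\}$ and $\{x_r\ge\theta\}$. It \emph{splits} a set that meets both sides. We give the set of cuts the Lebesgue measure, so the cuts separating $\mu$ from $\nu$ have measure $\|\mu-\nu\|_1$. We write $L(U)$ for the measure of the cuts that split $U$. This is the sum of the side lengths of the bounding box of $U$.

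A \textbf{threshold tree} for $\M$ is a binary decision tree with a cut at each internal node, such that each leaf's box contains exactly one center. The center in the leaf of $x$ is its \emph{label} $s_\M(x)$, or simply $s(x)$. For an internal node $u$ and a point $z$, let $\mathrm{jump}_u(z)$ be the distance between the labels that the two subtrees of $u$ give to $z$. By walking along the segment from $x$ to $y$, we get
\begin{equation}\label{eq:jumps}
\|s(x)-s(y)\|\le\sum_u \mathrm{jump}_u(z_u),
\end{equation}
where the sum is over the nodes $u$ whose cut crosses the segment at a point $z_u$ in the box of $u$. This requires that no two cuts on a root-to-leaf path cross the segment at the same point, which holds almost surely for our trees.

All logarithms are natural unless a base is given. We use the following standard bound several times.

\begin{proposition}\label{prop:max}
Let $K\ge1$, and let $X_1,\dots,X_n\ge0$ satisfy $\BP(X_i>t)\le Ke^{-t}$ for all $t\ge0$. Then $\BE\max_iX_i\le1+\log(nK)$.
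\end{proposition}

\begin{proof}
By the union bound, the expectation is at most $\int_0^\infty\min(1,nKe^{-t})\,dt$.
\end{proof}

\subsection{Our Techniques}

Earlier analyses follow the center nearest to $x$ and ask what happens when it is cut away. This says little about two points that are much closer to each other than to any center. Instead, we fix a point $z$ between them and ask what a cut through $z$ would do if it arrived at time $t$. Charging the diameter of the current cell is too wasteful, since we could then pay at every distance scale.

When the cuts are shared, the two subtrees go on making the same decisions for as long as they can. The labels $a,b$ on the two sides of the cut then do not depend on $t$, and the cut matters only if it arrives before the time $T$ at which $a$ and $b$ are separated anyway. So it suffices to bound $\BE[T\cdot\|a-b\|_1]$, and a union bound gives $2\log k$. The bound in terms of $d$ is harder. At a fixed time $t$ the cell has size about $d/t$ at most, but $T$ is random and might single out a moment when the cell is unusually large. We rule this out by deleting redundant cuts from a trajectory. This shows that a cell spends $O(d)$ steps at each scale, \emph{even after conditioning on where it ends up}.

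In $\ell_p$, the distribution of cuts has to adapt to the cell, so the two subtrees do not make the same decisions. Our main idea is to choose the anchor among \emph{all} centers, including those that have left the cell, and to halve the weight of a center each time a cut separates it from the cell. One extra cut then changes the probability of each anchor by at most a factor of $2$. We redraw the anchor only in rounds whose lengths grow by a factor of $4$, so the cells shrink faster than these factors accumulate. This lets us bound the effect of the extra cut by the movement of the anchors in the undisturbed process, which we control with a supermartingale.

\section{Stable Explainable Clustering in $\ell_1$}\label{sec:l1}

In this section we prove that shared uniform cuts are $O(\min(d,\log k))$-stable. We then show how to sample the tree quickly.

\subsection{Simplified algorithm}

Let $\Pi$ be a Poisson process of unit intensity on pairs $(e,t)$, where $e$ is a cut and $t>0$ is its arrival time. Start with one leaf. When a cut arrives, apply it to every leaf whose set of centers it splits. The cuts that split $\M$ arrive at a finite rate and are independent and uniform, so this is the simplified algorithm of~\cite[Section 2.1]{EMN}. Note that one process $\Pi$ defines a tree for every finite set of centers.

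\begin{theorem}\label{thm:l1}
For any $k$ centers and any $x,y\in\BR^d$, the simplified algorithm satisfies
\[
\BE\|s(x)-s(y)\|_1\le\min(2\log k,\;60d+6)\cdot\|x-y\|_1 .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:l1}}

For $\mu\ne\nu$, let $T(\mu,\nu)$ be the arrival time of the first cut that separates them. It is exponential with rate $\|\mu-\nu\|_1$. Write $\mu\prec_z\nu$ if $z$ is on the same side of that cut as $\mu$. The next lemma is a form of the monotonicity property in~\cite[Lemma 8]{GPSY}.

\begin{lemma}\label{lem:order}
On any finite set $U$, the relation $\prec_z$ is a linear order with least element $s_U(z)$. The sets of centers $U=U_0\supset U_1\supset\cdots$ along the path of $z$ in the tree for $U$ are initial segments of this order.
\end{lemma}

\begin{proof}
The cut applied to $U_j$ is the first cut of $\Pi$ that splits $U_j$. It is therefore the first to separate each $\mu\in U_{j+1}$ from each $\nu\in U_j\setminus U_{j+1}$, and so $\mu\prec_z\nu$. In particular, $s_U(z)$ precedes all other elements of $U$. Applying this to subsets of size three shows that $\prec_z$ is transitive.
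\end{proof}

For nonempty finite sets $A,B$, let $a=s_A(z)$ and $b=s_B(z)$, both computed from $\Pi$, and define
\[
W(A,B,z):=\BE\big[T(a,b)\cdot\|a-b\|_1\big].
\]
The product is taken to be $0$ when $a=b$, and we set $W=0$ if $A$ or $B$ is empty. To reduce stability to a bound on $W$, we use the Mecke formula~\cite[Chapter 4]{LP}. It states that for measurable $f\ge0$,
\begin{equation}\label{eq:mecke}
\BE\sum_{(e,t)\in\Pi}f\big(e,t,\Pi\setminus\{(e,t)\}\big)=\iint\BE f(e,t,\Pi)\,dt\,de .
\end{equation}

\begin{lemma}\label{lem:reduction}
Suppose that $x,y$ differ only in coordinate $r$, with $x_r<y_r$. Let $z_\theta$ be the point between them whose $r$th coordinate is $\theta$. Let $A_\theta=\{\mu\in\M:\mu_r<\theta\}$ and $B_\theta=\M\setminus A_\theta$. Then
\[
\BE\|s(x)-s(y)\|_1\le\int_{x_r}^{y_r}W(A_\theta,B_\theta,z_\theta)\,d\theta .
\]
\end{lemma}

\begin{proof}
The map $\theta\mapsto s(z_\theta)$ is piecewise constant. Suppose that it jumps from $a$ to $b$ at $\theta$. By Lemma~\ref{lem:order}, the comparison between $a$ and $b$ is reversed at $\theta$. So the first cut separating them is $e=(r,\theta)$, arriving at some time $t$, and we have $a\in A_\theta$ and $b\in B_\theta$.

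No comparison within $A_\theta$ or within $B_\theta$ is decided by $e$. Hence $a=s_{A_\theta}(z_\theta)$ and $b=s_{B_\theta}(z_\theta)$, and this remains true in $\Pi\setminus\{(e,t)\}$. In that process we also have $T(a,b)>t$. Summing over the jumps and applying~\eqref{eq:mecke}, we obtain
\[
\BE\|s(x)-s(y)\|_1\le\int_{x_r}^{y_r}\int_0^\infty\BE\big[\|a-b\|_1\cdot1_{T(a,b)>t}\big]\,dt\,d\theta ,
\]
where now $a=s_{A_\theta}(z_\theta)$ and $b=s_{B_\theta}(z_\theta)$. The inner integral is $W(A_\theta,B_\theta,z_\theta)$.
\end{proof}

Now fix $z$. The sets $U_0,U_1,\dots$ of Lemma~\ref{lem:order} form a Markov chain: from $U$, choose a uniform cut among those splitting $U$, and keep the centers on the side of $z$. Given the sequence of sets, the time spent at $U$ is exponential with mean $1/L(U)$. The next lemma is the main step in the bound in terms of $d$.

\begin{lemma}\label{lem:bridge}
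Suppose that the chain started at $U$ reaches $U'$ with positive probability, and that $L(U)\le2L(U')$. Conditioned on reaching $U'$, the expected number of steps taken to reach it is at most $30d+2$.
\end{lemma}

\begin{proof}
Assume that $U'\ne U$, and write $L=L(U)$ and $D=2d$. A \emph{route} is a sequence of cuts, each splitting the current set, that leads from $U$ to $U'$. Let $v_n$ be the Lebesgue measure of the set of routes of length $n$, and let $P_n$ be the probability of reaching $U'$ in exactly $n$ steps. Each step of a route has density between $1/L$ and $2/L$, so
\begin{equation}\label{eq:density}
v_nL^{-n}\le P_n\le2^nv_nL^{-n}.
\end{equation}

Define the \emph{type} of a cut $(r,\theta)$ to be $r$ together with the sign of $\theta-z_r$. Ignoring a null set, there are $D$ types. Along a route, the cuts of any one type get successively closer to $z$, since each must split a set lying on $z$'s side of the previous one. Call a cut of a route \emph{essential} if it is the last of its type.

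The essential cuts, in their original order, again form a route. Indeed, deleting the other cuts only enlarges the set that each essential cut meets, so it still splits that set. The final set is unchanged, because a center on $z$'s side of an essential cut is on $z$'s side of all earlier cuts of that type.

A route of length $n$ is therefore determined by a route of some length $m\le D$, a choice of $m$ positions out of $n$, and a sequence of $N=n-m$ further cuts. These further cuts split $U$ and are monotone within each type. Let $\ell_i$ be the measure of the cuts of type $i$ that split $U$, so that $\sum_i\ell_i=L$. The measure of such sequences is
\[
\sum_{n_1+\dots+n_D=N}\binom{N}{n_1,\dots,n_D}\prod_{i=1}^D\frac{\ell_i^{n_i}}{n_i!}\le\frac{D^NL^N}{N!}\le e^{8D}8^{-N}L^N .
\]
Here we bounded each multinomial coefficient by $D^N$, and then used $(8D)^N/N!\le e^{8D}$. There are at most $2^n$ choices of positions, and $N\ge n-D$. So by~\eqref{eq:density},
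\[
P_n\le4^n\cdot e^{8D}8^{D-n}\sum_{m\le D}v_mL^{-m}\le2^{15D-n}\sum_mP_m ,
\]
where we used $8e^8<2^{15}$. The conditional probability of taking $n$ steps is thus at most $2^{15D-n}$. The conditional expectation is at most $15D+\sum_{i\ge1}i2^{-i}=30d+2$.
\end{proof}

\begin{lemma}\label{lem:W}
For all nonempty finite $A,B\subset\BR^d$ and all $z$, we have $W(A,B,z)\le1+\log(|A||B|)$ and $W(A,B,z)\le60d+6$.
\end{lemma}

\begin{proof}
For each pair of distinct points $\mu\in A$ and $\nu\in B$, the variable $T(\mu,\nu)\|\mu-\nu\|_1$ is exponential with mean $1$. The first bound follows from Proposition~\ref{prop:max}.

For the second, run the chain from $U_0=A\cup B$. Fix a set $V$ with $|V|\ge2$, and condition on the chain visiting $V$. For $i\ge0$, let the $i$th \emph{block} consist of the visited sets $U\supseteq V$ with $2^i\le L(U)/L(V)<2^{i+1}$. Since $L$ does not increase along the chain, each block is a run of consecutive states. Condition further on which blocks are nonempty, and on the first and last set of each. By the Markov property, each block is then distributed as the chain started at its first set and conditioned to reach its last set. By Lemma~\ref{lem:bridge}, it contains at most $30d+3$ sets in expectation. Therefore,
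\begin{equation}\label{eq:leave}
\BE[\text{time at which the chain leaves }V\mid V\text{ is visited}]\le\sum_{i\ge0}\frac{30d+3}{2^iL(V)}=\frac{60d+6}{L(V)} .
\end{equation}

For $V$ meeting both $A$ and $B$, let $\mathcal E_V$ be the event that $V$ is visited and the next set misses $A$ or $B$. These events are disjoint. By Lemma~\ref{lem:order}, a visited set meets $A$ exactly when it contains $a$, and it meets $B$ exactly when it contains $b$. So some $\mathcal E_V$ occurs whenever $a\ne b$. On $\mathcal E_V$, the time $T(a,b)$ is the time of leaving $V$, and $\|a-b\|_1\le L(V)$. Given that $V$ is visited, the next set is independent of the time of leaving $V$. Hence~\eqref{eq:leave} also holds conditioned on $\mathcal E_V$, and $W\le(60d+6)\sum_V\BP(\mathcal E_V)\le60d+6$.
\end{proof}

To finish, move from $x$ to $y$ one coordinate at a time, and apply Lemmas~\ref{lem:reduction} and~\ref{lem:W} to each move. Since $|A_\theta||B_\theta|\le k^2/4$ and $1+\log(k^2/4)<2\log k$, Theorem~\ref{thm:l1} follows.

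\subsection{Faster implementation}

In each coordinate, the centers determine at most $k-1$ gaps between consecutive values. Only the first cut to arrive in a gap can ever be used. Its arrival time is exponential with rate equal to the length of the gap, and its position is uniform in the gap. We sample these independently for all gaps, and store the times in one range-minimum tree per coordinate. This takes $O(kd\log k)$ time.

The cut at a node is the earliest one among the gaps inside the bounding box of its centers. Given that box, we find it in $O(d\log k)$ time. The search trees of~\cite[Section 2.3]{EMN} maintain all bounding boxes in total time $O(kd\log^2k)$, for any sequence of splits. So the tree of Theorem~\ref{thm:l1} can be sampled in $O(kd\log^2k)$ time.

\section{Stable Explainable Clustering in $\ell_p$}\label{sec:lp}

In this section we fix $1<p<\infty$ and write $\|\cdot\|$ for $\|\cdot\|_p$. The notation $\lesssim$ hides factors that depend only on $p$, which we have not optimized. Scale the centers so that $\diam(\M)=1$.

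The algorithm runs in continuous time, which is divided into \emph{rounds} $j=0,1,2,\dots$ of length $4^j$. We call the current leaves \emph{cells}. A cell stores its set of centers $U$, an anchor $\gamma\in\M$, and a counter $N(\mu)$ for every $\mu\in\M$. Initially there is one cell, with $U=\M$ and all counters $0$. Each cell follows the rules below, independently of the other cells.

\begin{enumerate}
\item At the start of each round, it draws a new anchor $\gamma\in\M$ with probability proportional to $2^{-N(\gamma)}$.
\item During the round, it receives cuts $(r,\theta)$ from a Poisson process with intensity $p|\theta-\gamma_r|^{p-1}\,d\theta\,dt$, restricted to the cuts that split $\M$.
\item If a cut splits $U$, the cell is replaced by two children, which inherit its anchor and counters.
\item After every cut, whether or not it split $U$, each resulting cell adds $1$ to $N(\mu)$ for all $\mu\in\M$ on the opposite side from its own centers.
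\end{enumerate}

The tree is complete once every cell has one center. For the analysis, we let the cells keep running forever.

\begin{theorem}\label{thm:lp}
For any $k$ centers and any $x,y\in\BR^d$, this algorithm satisfies
\[
\BE\|s(x)-s(y)\|_p\le C_p\log k\cdot\|x-y\|_p ,
\]
where $C_p$ depends only on $p$.
\end{theorem}

\subsection{Main Lemmas}

Let $\kappa=2^{-p}$. For any interval $I$ and any anchor,
\begin{equation}\label{eq:rate}
\int_Ip|\theta-\gamma_r|^{p-1}\,d\theta\ge2\kappa|I|^p ,
\end{equation}
since the integral is smallest when $\gamma_r$ is the midpoint of $I$. So every cell receives cuts separating two given centers $\mu,\nu$ at rate at least $2\kappa\|\mu-\nu\|^p$.

Let $T(\mu,\nu)$ be the time at which $\mu$ and $\nu$ enter different cells. Let $\gamma_j^w$ be the anchor in round $j$ of the cell containing the center $w$. Define
\[
G=\max_{\mu\ne\nu}T(\mu,\nu)\|\mu-\nu\|^p,\qquad S=\max_{w\in\M}\sum_{j\ge0}4^j\|\gamma^w_j-w\|^p .
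\]
We first show that the cells shrink quickly and that the anchors follow them closely. The potential in the proof is the usual one for multiplicative weights~\cite{LW}.

\begin{lemma}\label{lem:anchors}
$\BE G\lesssim\log k$ and $\BE S\lesssim\log k$.
\end{lemma}

\begin{proof}
We have $\BP(2\kappa T(\mu,\nu)\|\mu-\nu\|^p>t)\le e^{-t}$, so the first bound follows from Proposition~\ref{prop:max}.

For the second, fix $w$, follow its cell, and drop the superscript $w$. Let $N_j$ be the counters at the start of round $j$, and let $Z_j=\sum_\mu2^{-N_j(\mu)}$. Then $Z_0=k$, and $Z_j\ge1$ because $N_j(w)=0$. Let $\BE_j$ denote expectation given everything up to and including the draw of $\gamma_j$. Under this conditioning, $N_{j+1}(\mu)-N_j(\mu)$ is Poisson with mean at least $2\kappa4^j\|\mu-w\|^p$. A Poisson variable $X$ with mean $\lambda$ has $\BE2^{-X}=e^{-\lambda/2}$. Averaging first over $\gamma_{j+1}$ and then over the cuts, we get
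\[
\BE_j\Big[Z_{j+1}\,e^{\kappa4^j\|\gamma_{j+1}-w\|^p}\Big]=\BE_j\Big[\sum_\mu2^{-N_{j+1}(\mu)}e^{\kappa4^j\|\mu-w\|^p}\Big]\le Z_j .
\]
So $Z_n\exp(\kappa\sum_{j<n}4^j\|\gamma_{j+1}-w\|^p)$ is a supermartingale. By monotone convergence, $Y_w:=\sum_{j\ge0}4^j\|\gamma_{j+1}-w\|^p$ satisfies $\BE e^{\kappa Y_w}\le k$. Markov's inequality and Proposition~\ref{prop:max} give $\kappa\,\BE\max_wY_w\le1+2\log k$. Finally, $S\le1+4\max_wY_w$.
\end{proof}

Now fix any $z\in\BR^d$. Let $U(t)$ and $\gamma(t)$ be the centers and the anchor of the cell containing $z$ at time $t$. This cell always contains the label $s(z)$, so
\begin{equation}\label{eq:S}
\int_0^\infty\|\gamma(t)-s(z)\|^p\,dt\le S .
\end{equation}
Let $\tau_r$ be the first time at which the cut $(r,z_r)$ does not split $U(t)$. The next lemma controls the rate at which cuts through $z$ arrive while they can still be used.

\begin{lemma}\label{lem:rates}
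Let $\alpha_r=\BE\int_0^{\tau_r}|z_r-\gamma(t)_r|^p\,dt$. Then $\sum_{r=1}^d\alpha_r\lesssim\log k$.
\end{lemma}

\begin{proof}
Suppose that $\mu\in U(t)$ and $t<\tau_r$. There are centers of $U(t)$ on both sides of $(r,z_r)$. So any cut in coordinate $r$ strictly between $\mu_r$ and $z_r$ splits $U(t)$ and removes $\mu$ from the cell of $z$. By~\eqref{eq:rate}, the center $\mu$ is removed at rate at least $2\kappa\sum_{r:\,t<\tau_r}|z_r-\mu_r|^p$.

Let $H_\mu$ be the integral of this quantity over the times at which $\mu\in U(t)$. It is at most the integrated hazard rate of the removal of $\mu$, so $\BP(H_\mu>h)\le e^{-h}$ for all $h\ge 0$. The center $w=s(z)$ is never removed, so by Proposition~\ref{prop:max},
\[
2\kappa\,\BE\sum_r\tau_r|z_r-w_r|^p\le\BE\max_\mu H_\mu\le1+\log k .
\]
Since $|z_r-\gamma(t)_r|^p\lesssim|z_r-w_r|^p+|w_r-\gamma(t)_r|^p$, the lemma follows from~\eqref{eq:S} and Lemma~\ref{lem:anchors}.
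\end{proof}

Next, we control the effect of such a cut. For $t<\tau_r$, let $J_r(t)$ be the expected value of $\mathrm{jump}_u(z)$ for the node $u$ that would be created if $(r,z_r)$ arrived in the cell of $z$ at time $t$. This is a function of $t$ and of the state of that cell. We will use the fact that exponential weights are insensitive to a bounded change in the counters, as in the exponential mechanism~\cite{MT}.

\begin{lemma}\label{lem:effect}
Let $\beta_r=\BE\int_0^{\tau_r}J_r(t)^p\,dt$. Then $\beta_r\lesssim\log k$ for every $r$.
\end{lemma}

\begin{proof}
Write $e=(r,z_r)$ and $\tau=\tau_r$. We may assume that $e$ splits $\M$, into parts $A$ and $B$. Let $\gamma_i$ be the anchor of $z$'s cell in round $i$, let $m$ be the round containing $\tau$, and let $V$ be the set $U(t)$ just before time $\tau$. Define
\[
X_i=\|\gamma_{i+1}-\gamma_i\|\ \text{ for }i<m,\qquad X_m=\max_{\mu\in V}\|\mu-\gamma_m\|,\qquad X_i=0\ \text{ for }i>m .
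\]
We have $s(z)\in V$ and $\tau\cdot\diam(V)^p\le G$. Round $m$ starts at time $(4^m-1)/3$, so $4^m\le3\tau+1$. Using the triangle inequality through $s(z)$, together with~\eqref{eq:S} and Lemma~\ref{lem:anchors},
\begin{equation}\label{eq:X}
\sum_{i\ge0}4^i\,\BE X_i^p\lesssim\BE[S+G+1]\lesssim\log k .
\end{equation}

Fix a time $t$ in round $j$, and condition on the past $\mathcal F_t$, with $t<\tau$. A \emph{future} is a list of the anchors and cuts, with their times, that a cell receives after time $t$. Let $\BP(\cdot\mid\mathcal F_t)$ be the law of the future of $z$'s cell. Let $\BP^A$ be the law of the future that we see if $e$ arrives at time $t$, and we follow $z$ from the child with centers $U(t)\cap A$. We can replay any future from the state of the original cell, and we define $\tau,m,V$ and $X_i$ under $\BP^A$ by this replay. By~\eqref{eq:rate}, $\tau$ is almost surely finite under both laws.

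Run the original cell and the child on the same future. We claim that before time $\tau$, if the original cell has centers $U$ and counters $N$, then the child has centers $U\cap A$ and counters $N+1_B$. This is true at time $t$. Consider a later cut that arrives before $\tau$. If it splits $U\cap A$, then both cells keep the side of $z$. Otherwise the child stays on the side containing $U\cap A$, and so does the original cell, because it still meets $A$ afterwards. In both cases the two cells increment the same counters, which proves the claim.

Adding $1_B$ to the counters increases no weight, and at most halves the total weight. So at each draw before $\tau$, every anchor is at most twice as likely for the child as for the original cell. Given the anchor, the cuts in a round have the same law for both. The variable $X_i$ is determined by the future up to time $\tau$ or the draw of $\gamma_{i+1}$, whichever comes first. This involves at most $i-j+1$ draws, so
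\begin{equation}\label{eq:change}
\BE^AX_i^p\le2^{i-j+1}\,\BE[X_i^p\mid\mathcal F_t]\qquad\text{for all }i\ge j .
\end{equation}

By the claim, the label $a$ that the child gives to $z$ lies in $V$. Hence $\|a-\gamma_j\|\le\sum_{i\ge j}X_i$. By H\"older's inequality and~\eqref{eq:change},
\[
\BE^A\|a-\gamma_j\|^p\lesssim\sum_{i\ge j}(3/2)^{i-j}\,\BE^AX_i^p\lesssim\sum_{i\ge j}3^{i-j}\,\BE[X_i^p\mid\mathcal F_t].
\]
The same bound holds for the label given by the other child. By the triangle inequality through $\gamma_j$ and Jensen's inequality, it also holds for $J_r(t)^p$. We now take expectations and integrate over $t$. Since round $j$ has length $4^j$,
\[
\beta_r\lesssim\sum_{j\ge0}4^j\sum_{i\ge j}3^{i-j}\,\BE X_i^p=\sum_{i\ge0}4^i\,\BE X_i^p\sum_{j\le i}(3/4)^{i-j}\lesssim\log k ,
\]
where the last step is~\eqref{eq:X}.
\end{proof}

\subsection{Finishing the Proof}

Let $v=y-x$. Each cell receives cuts at a rate determined by its current state, and the two subtrees below a split depend only on the states of the children and on fresh randomness. So the expectation of the sum in~\eqref{eq:jumps} is the integral, over all times and cuts, of the arrival rate times the expected jump. The cut $(r,x_r+\lambda v_r)$ crosses the segment at $z=x+\lambda v$. It contributes only if it arrives in the cell of $z$ before time $\tau_r$. Changing variables from the threshold to $\lambda$, we get
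\[
\BE\|s(x)-s(y)\|\le\int_0^1\sum_{r=1}^d|v_r|\,\rho_r(x+\lambda v)\,d\lambda,\qquad\rho_r(z):=\BE\int_0^{\tau_r}p|z_r-\gamma(t)_r|^{p-1}J_r(t)\,dt .
\]
Let $q=p/(p-1)$. By H\"older's inequality, $\rho_r(z)\le p\,\alpha_r^{1/q}\beta_r^{1/p}$. Applying H\"older's inequality again to the sum over $r$, and then Lemmas~\ref{lem:rates} and~\ref{lem:effect}, we have for every $z$ that
\[
\sum_r|v_r|\,\rho_r(z)\le p\,\|v\|\Big(\sum_r\alpha_r\Big)^{1/q}\max_r\beta_r^{1/p}\lesssim\log k\cdot\|v\| .
\]
This proves Theorem~\ref{thm:lp}.

\subsection{Analyzing the Runtime}

Cuts that do not split a cell need not be generated one at a time. Between two splits or anchor draws, only the number of them in each of the at most $d(k-1)$ gaps matters, and these numbers are independent Poisson variables. Let $\delta$ be the smallest distance between two centers. The tree is complete by time $G/\delta^p$, so the expected number of rounds is $\lesssim\log(1/\delta)+\log\log(8k)$. The tree can thus be sampled with an expected number of arithmetic operations, and of uniform, exponential and Poisson samples, that is polynomial in $k$, $d$ and $\log(1/\delta)$.

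\section{Stability When the Centers Move}\label{sec:centers}

The centers usually come from an approximation algorithm or a sample, so they are also subject to error. Here we show that if the simplified algorithm is rerun with the same cuts, the labels change little.

\begin{theorem}\label{thm:centers}
Let $\M=\{\mu_1,\dots,\mu_k\}$ and $\M'=\{\mu_1',\dots,\mu_k'\}$, and build both trees from the same process $\Pi$. Then for every $x$,
\[
\BE\|s_\M(x)-s_{\M'}(x)\|_1\le O(\min(d,\log k))\cdot\sum_{i=1}^k\|\mu_i-\mu_i'\|_1 .
\]
\end{theorem}

\begin{proof}
It suffices to move one center, from $\mu$ to $\mu'$. Let $\Delta=\|\mu-\mu'\|_1$, let $R$ be the set of the other centers, and let $w=s_R(x)$. By Lemma~\ref{lem:order}, the two labels are $\min(\mu,w)$ and $\min(\mu',w)$ in the order $\prec_x$.

Let $(e,t)$ be the first cut separating $\mu$ from $\mu'$. If $w\ne\mu$ and $T(\mu,w)<t$, then a single cut decides both comparisons in the same way, and the labels are within distance $\Delta$. Otherwise, they are within distance $\Delta+\|\mu-w\|_1$. Moreover, $w=s_{R'}(x)$, where $R'$ is the part of $R$ on one of the two sides of $e$, and $s_{R'}(x)$ is unchanged if $(e,t)$ is removed from $\Pi$. We sum over both sides and over all cuts of $\Pi$ that separate $\mu$ from $\mu'$, and apply~\eqref{eq:mecke} as in Lemma~\ref{lem:reduction}. The expected distance is at most
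\[
\Delta+\int_{e\text{ separating }\mu,\mu'}\ \sum_{R'}W(\{\mu\},R',x)\,de .
\]
By Lemma~\ref{lem:W}, this is at most $\Delta\cdot(1+2\min(1+\log k,\,60d+6))$.
\end{proof}

\section{Lower Bounds}

In this section we show that Theorems~\ref{thm:l1} and~\ref{thm:lp} are tight among all distributions over threshold trees. We then show that the sum in Theorem~\ref{thm:centers} cannot be replaced by a maximum. All centers will lie in $\{0,1\}^d$. Since every node splits its centers, all thresholds then lie in $(0,1]$, and no coordinate is queried twice on a path.

\subsection{The constant $2$ in $\ell_1$}

The construction follows the hitting-set instances of~\cite{GPSY}. We gain a factor of $2$ because the origin need not be a center.

\begin{theorem}
For every $\delta\in(0,1)$ and all large $k$, there are $k$ centers for which every $\Lambda$-stable random tree in $\ell_1$ has $\Lambda\ge(2-3\delta)\log k$.
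\end{theorem}

\begin{proof}
Let $d=\lceil\log^4k\rceil$, $\sigma=1/\log k$ and $h=\lfloor(1-\delta)(1-\sigma)\log^2k\rfloor$. Set each coordinate of each center to $1$ independently with probability $\sigma$. The expected distance between two centers is $2\sigma(1-\sigma)d\ge\log^3k$. By the Chernoff bound, with probability $1-o(1)$ all pairwise distances are at least $(2-o(1))\sigma d$.

A center vanishes on a given set of $h$ coordinates with probability $(1-\sigma)^h\ge e^{-h\sigma/(1-\sigma)}\ge k^{\delta-1}$. So the probability that fewer than two centers do so is at most $\exp(-k^\delta/8)$. There are at most $d^h=\exp(O(\log^3k))$ such sets. We can therefore fix centers that satisfy the distance bound, and such that at least two of them vanish on any $h$ coordinates.

In any tree, the path of the origin now queries more than $h$ coordinates. For each such coordinate $r$, the unit vector $\mathbf e_r$ reaches a different leaf from the origin. So for a uniformly random $r\in[d]$, every tree satisfies
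\[
\BE_r\|s(\mathbf 0)-s(\mathbf e_r)\|_1\ge\frac hd\cdot(2-o(1))\sigma d=(2-2\delta-o(1))\log k .
\]
Since $\|\mathbf e_r\|_1=1$, averaging over the tree proves the theorem.
\end{proof}

\subsection{Lower bound for every $\ell_p$ norm and dimension}

Lower bounds on the price, such as those of~\cite{EMN,MS21}, carry over to stability by~\eqref{eq:price}. For completeness, we give a direct proof for all $p$, using random codes as in~\cite{DFMR,EMN}.

\begin{theorem}
For all $k\ge2$ and $d\ge1$, there is a set of at most $k$ centers in $\BR^d$ such that, for every $p\ge1$, every $\Lambda$-stable random tree in $\ell_p$ has $\Lambda=\Omega(\min(d,\log k))$. The implied constant is absolute.
\end{theorem}

\begin{proof}
We always have $\Lambda\ge1$. By using fewer centers or fewer coordinates, we may therefore assume that $k$ is large and $d=\lceil20\log k\rceil$. Choose the centers uniformly from $\{0,1\}^d$, and let $h=\lfloor\frac12\log_2k\rfloor$. Two centers differ in fewer than $d/4$ coordinates with probability at most $e^{-d/8}\le k^{-5/2}$. An assignment to at most $h$ coordinates is matched by fewer than two centers with probability at most $e^{-\sqrt k/8}$, and there are at most $3^d$ such assignments. Fix centers for which none of these events occurs. Then every leaf of every tree has depth more than $h$.

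Choose each $x_r$ independently and uniformly from $\{0,\frac1h,\dots,\frac{h-1}h\}$, and let $y_r=x_r+\frac1h$. Each node on the common path of $x$ and $y$ queries a new coordinate, and so separates them with probability exactly $1/h$. They reach different leaves with probability at least $1-(1-1/h)^h\ge1/2$, and their labels are then at distance at least $d^{1/p}/4$. Since $\|x-y\|_p=d^{1/p}/h$, we get $\Lambda\ge h/8$.
\end{proof}

\subsection{Lower bound for moving centers}

We show that for any algorithm, moving every center by $1$ in $\ell_1$ can move a label by nearly $k-1$ in expectation. Divide $d=kn$ coordinates into $k$ groups of size $n\ge2$, and let $\mu_i$ be the indicator vector of the $i$th group. Pick a uniformly random coordinate $r_i$ in each group. Let $\mu_i'=\mu_i-\mathbf e_{r_i}$ and $x=\sum_i\mathbf e_{r_i}$.

A tree for $\M'$ never queries any $r_i$, so $s_{\M'}(x)=s_{\M'}(\mathbf 0)$. In a tree for $\M$, the path of the origin queries one coordinate in each of $k-1$ groups. Hence $\BE\|s_\M(x)-s_\M(\mathbf 0)\|_1=2n(1-(1-1/n)^{k-1})$, which tends to $2(k-1)$ as $n\to\infty$. By the triangle inequality, for some choice of the $r_i$, the label of $x$ or of $\mathbf 0$ moves by at least half of this amount in expectation.

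\appendix

\section{Independent Cuts are Suboptimal in Low Dimensions}

The faster algorithm of~\cite[Section 2.3]{EMN} splits a node with centers $U$ by a uniform cut among those splitting $U$, independently of all other nodes. The path of any one point is the Markov chain of Section~\ref{sec:l1}. We show that this algorithm keeps the first bound of Theorem~\ref{thm:l1} but loses the second.

\begin{theorem}
The faster algorithm is $2\log k$-stable in $\ell_1$. However, for every even $k\ge4$, there are $k$ centers and points $x\ne y$ in $\BR^3$ for which it has $\BE\|s(x)-s(y)\|_1\ge\frac1{54}\log(k/2)\cdot\|x-y\|_1$.
\end{theorem}

\begin{proof}
We begin with the example. Let $k=2n$, and take the centers $(i,n+1-i,0)$ and $(i,n+1-i,\eta)$ for $i\in[n]$. Let $x=(0,0,0)$ and $y=(0,0,\eta)$. While $x$ and $y$ are together, their node contains both copies of $g+1$ consecutive indices, for some $g$. A cut in the first coordinate keeps the lower indices, and a cut in the second keeps the higher ones. In either case, the new value of $g$ is uniform in $\{0,\dots,g-1\}$. Without cuts in the third coordinate, the expected number of steps to reach $g=0$ is $\sum_{i<n}1/i>\log n$.

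At a node with $g\ge1$, the third coordinate is cut with probability $\eta/(2g+\eta)$, after which $x$ and $y$ proceed independently. With probability at least $\lceil g/3\rceil/(2g)\ge1/6$, the next cut confines a given one of them to indices within $g/3$ of the lower end. The same holds for the upper end. So with probability at least $1/18$, their labels are at distance at least $2g/3$. As $\eta\to0$, each step thus contributes at least $\frac1{2g}\cdot\frac g{27}=\frac1{54}$ to $\BE\|s(x)-s(y)\|_1/\eta$. The claim follows for small enough $\eta$.

For the upper bound we use entropy, which also appears in the analysis of the price in~\cite{GPSY}. As in Lemma~\ref{lem:reduction}, it suffices to consider a segment parallel to an axis. Fix a cut that crosses it at $z$ and splits $\M$ into $A$ and $B$. Call a set \emph{mixed} if it meets both. Let $\pi_V$ be the law of $s_V(z)$. For mixed $U$, let $J(U)=\BE\|a-b\|_1$, where $a\sim\pi_{U\cap A}$ and $b\sim\pi_{U\cap B}$ are independent. At a node with mixed center set $U$, the fixed cut has density $1/L(U)$. So by~\eqref{eq:jumps}, it suffices to show that the chain of $z$ satisfies
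\begin{equation}\label{eq:entropy}
\BE\sum_{j:\ U_j\text{ mixed}}\frac{J(U_j)}{L(U_j)}\le1+\log(|A||B|).
\end{equation}

Let $\Phi(U)=1+\mathrm H(\pi_{U\cap A})+\mathrm H(\pi_{U\cap B})$ for mixed $U$, where $\mathrm H$ is the Shannon entropy, and let $\Phi(U)=0$ otherwise. Consider one step from a mixed set $U$ to $U'$, using a uniform cut $e$. For nonempty $V\subseteq U$, let $V^e$ be the part of $V$ on the side of $z$ if $e$ splits $V$, and let $V^e=V$ otherwise. Then $\pi_V=\BE_e\pi_{V^e}$, and $\pi_{V^e}$ is supported on $V^e$. Hence
\[
\mathrm H(\pi_V)-\BE_e\mathrm H(\pi_{V^e})=\BE_e\mathrm{KL}(\pi_{V^e}\,\|\,\pi_V)\ge\BE_e\log\frac1{\pi_V(V^e)}\ge\BE_e\,\pi_V(V\setminus V^e).
\]
Now $J(U)/L(U)$ is the probability that $e$ separates $a$ from $b$, when these are drawn independently of $e$. If it does, then $a\notin(U\cap A)^e$, or $b\notin(U\cap B)^e$, or $U'$ is not mixed. Also, if $U'$ is mixed, then its two parts are $(U\cap A)^e$ and $(U\cap B)^e$. Applying the last display to $U\cap A$ and $U\cap B$ therefore gives $J(U)/L(U)\le\Phi(U)-\BE\Phi(U')$. Summing along the chain bounds the left side of~\eqref{eq:entropy} by $\Phi(\M)\le1+\log(|A||B|)$.
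\end{proof}

\end{document}
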